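# Proper scores for tail distributions with the power of the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast of the loss distribution beyond its $p$-quantile selects its own region of evaluation. On a fixed region, the censored likelihood yields the most powerful forecast comparisons. With a forecast-dependent threshold it is improper, and the known proper substitutes can need arbitrarily many times more data. This paper determines when a proper score for the tail can match the likelihood up to a constant factor. Consider densities that are bounded above and below and have modulus of continuity $\omega$, and give weight $w(u)$ to the quantile level $p+u$. We show that such a score exists if and only if $\int_0^1(\omega(u)/u)^2w(u)\,\mathrm du<\infty$. Without weights, it exists on a Hölder class exactly when the exponent exceeds $1/2$. The scores are explicit and bounded, and the converse assumes no regularity of the score. If propriety is required for all distributions, the critical exponent moves from $1/2$ to $1$.

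**Key-words:** tail distributions, elicitability, weighted scores, censored likelihood, backtesting

**MSC Classification:** 62C05; 62G32; 91G70; 60G42

## 1 Introduction

Value-at-Risk, Expected Shortfall and other tail risk measures depend on a loss distribution only through its $p$-tail, the part beyond its $p$-quantile. A score that elicits the $p$-tail therefore evaluates all of them at once, and it does not penalize a model for errors in the body of the distribution. Such a score must use a threshold that is chosen by the forecast itself.

For a threshold fixed in advance, the theory is well developed. Diks et al. (2011) proposed the censored likelihood score, and Holzmann and Klar (2017b, Theorem 5) proved that it yields a minimax test between two forecasts. General constructions for fixed regions are due to Gneiting and Ranjan (2011), Holzmann and Klar (2017a) and de Punder et al. (2025); see also Lerch et al. (2017) and Taggart et al. (2026).

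Much less is known when the threshold depends on the forecast. Holzmann and Klar (2017b) noted that the quantile-weighted continuous ranked probability score (CRPS) of Gneiting and Ranjan (2011) elicits the $p$-tail. Fissler, Liu, Wang and Wei (2024), henceforth FLWW, extended the scores of Fissler and Ziegel (2016) to a general class with forecast-dependent weights, and obtained a second tail score of CRPS type. Their construction needs a score that increases in the observation, so it does not apply to the log score of a tail distribution. Both CRPS-type scores can need arbitrarily many times more observations than the likelihood (Example 3.3). This matters because tail comparisons rest on few exceedances (Coelho, 2026). We ask whether a proper score for the $p$-tail can have the power of the likelihood and, if not, how much must be given up near the threshold.

Theorem 3.4 answers both questions by one integral test. For densities that are bounded above and below with modulus of continuity $\omega$, a proper tail score can match a likelihood that gives weight $w(u)$ to the level $p+u$ if and only if

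$$\int_0^1\Big(\frac{\omega(u)}u\Big)^2w(u)\,\mathrm du<\infty. \tag{1.1}$$

No down-weighting is needed for Hölder densities of order above $1/2$. At order $1/2$ or below, every strictly proper tail score loses an unbounded factor in sample size. Without smoothness, even a weight that vanishes linearly at the threshold is too large. Theorem 6.1 treats scores that must ignore the body of every distribution, smooth or not.

The existence proof combines quadratic scores, one for each distance from the threshold, which are switched on and off by a projection onto a triangle. The converse lets the threshold perform a random walk. Forecast details are added while they lie in the tail, which changes the entropy by a definite amount, and are erased at no cost when they fall into the body. Testing convex functions against martingales in this way follows Pisier (1975) and Burkholder (1984). We also use a Hardy-type inequality, Doob's upcrossing argument, the $\delta$-monotone maps studied by Kovalev (2007), and a choice of scales due to Oskolkov (1977).

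Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 prove its two directions. Section 6 covers arbitrary distributions, and Section 7 lists open questions. Two lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Notation

Fix $p\in(0,1)$ and $K>1$. Observations take values in $(0,1)$. Real-valued losses are brought to this form by applying a continuous, strictly increasing reference distribution function. Densities below are then likelihood ratios with respect to that reference.

Let $\mathcal M^0$ be the set of all distributions on $(0,1)$, and let $\delta_y$ be the point mass at $y$. We write $F,G$ for distribution functions and $f,g$ for their densities, extended by zero, and use either to name a distribution. Put

$$v_F=\inf\{x:F(x)>p\},\qquad F_p=\frac{(F-p)_+}{1-p}.$$

The $p$-tail $F_p$ determines the threshold $v_F$.

"Increasing" is meant in the weak sense. A *modulus* is an increasing concave function $\omega:(0,\infty)\to(0,\infty)$, so that $\omega(u)/u$ is decreasing. Let $\mathcal M(\omega)$ be the convex set of distributions having a density with

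$$1/K\le f\le K,\qquad |f(x)-f(y)|\le\omega(|x-y|)\quad\text{for distinct }x,y\in(0,1).$$

For $\alpha\in[0,1]$, the choice $\omega(u)=Ku^\alpha$ gives the Hölder class $\mathcal H^\alpha$. The class $\mathcal H^0$ imposes no smoothness.

A *weight* is an increasing function $w:\mathbb R\to[0,1]$ that is positive exactly on $(0,\infty)$. The *unweighted* case is $w=\mathbb 1_{(0,\infty)}$. Constants $c,C>0$ may depend on $p,K,\omega,w$ and the score, and may change between lines.

### 2.2 Scoring rules for the tail

A *scoring rule* on $\mathcal M\subseteq\mathcal M^0$ is a map $S:\mathcal M\times(0,1)\to\mathbb R$ such that each $S(G,\cdot)$ is integrable under every $F\in\mathcal M$. For a true distribution $F$ and a forecast $G$, put

$$D(F,G)=\mathbb E_F[S(G,Y)-S(F,Y)],\qquad V(F,G)=\operatorname{Var}_F\big(S(G,Y)-S(F,Y)\big).$$

**Definition 2.1** (FLWW). The rule $S$ is *$\mathcal M$-proper for the $p$-tail* if $D\ge0$ on $\mathcal M\times\mathcal M$ and $D(F,G)=0$ whenever $F_p=G_p$. It is *strictly* so if, in addition, $D(F,G)=0$ implies $F_p=G_p$.

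The negative entropy $\Psi(F)=-\mathbb E_FS(F,Y)$ of a proper rule is the supremum of the linear maps $F\mapsto-\mathbb E_FS(G,Y)$, and hence convex (Gneiting and Raftery, 2007). Whenever $f$ and $f\pm k$ lie in $\mathcal M$,

$$\Psi(f+k)+\Psi(f-k)-2\Psi(f)=D(f+k,f)+D(f-k,f). \tag{2.1}$$

## 3 Sensitivity, efficiency and the integral test

With $n$ independent observations from $F$, the average score difference has mean $D(F,G)$ and variance $V(F,G)/n$. The sample size needed by the test of Diebold and Mariano (1995) is therefore measured by $V/D^2$.

On $\mathcal M(\omega)$, the censored likelihood score with a fixed threshold $t$ has $D$ and $V$ of order $\int_t^1(f-g)^2$. Its sample size is thus of order $1/\int_t^1(f-g)^2$. Our benchmark is this integral with the threshold, and possibly a weight, taken from the forecast:

$$d_w(F,G)=\int_0^1w\big(G(x)-p\big)\,\big(f(x)-g(x)\big)^2\,\mathrm dx.$$

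**Definition 3.1.** A scoring rule is *$w$-sensitive* on $\mathcal M$ if $D\ge c\,d_w$ on $\mathcal M\times\mathcal M$ for some $c>0$. It is *$w$-efficient* on $\mathcal M$ if $D^2\ge c\,V d_w$ there for some $c>0$, where $\infty\cdot0=0$.

Sensitivity says that errors are penalized as strongly as by a weighted likelihood. Efficiency says that they are detected as quickly.

**Example 3.2.** Inserting $v_G$ into the censored likelihood gives the score $-\mathbb 1_{\{y>v_G\}}\log g(y)-\mathbb 1_{\{y\le v_G\}}\log p$. Let $f=1$ and let $G_p$ be uniform on $(1-t,1)$. The expected score is $-t\log((1-p)/t)-(1-t)\log p$. Its derivative at the truthful value $t=1-p$ is $1+\log p$, so the rule is in general improper.

**Example 3.3.** Up to a function of $y$, the quantile-weighted CRPS equals

$$S^{\rm C}(G,y)=\int_0^1\big(\max(G(x),p)-\mathbb 1_{\{y\le x\}}\big)^2\,\mathrm dx.$$

Its divergence is at least $\|\max(G,p)-\max(F,p)\|_2^2$, and it is strictly $\mathcal M^0$-proper for the $p$-tail. Take $f=1$ and

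$$g(x)=1+\varepsilon\sin\big(2\pi N\tfrac{x-p}{1-p}\big)\mathbb 1_{\{x>p\}},$$

with $\varepsilon$ so small that $g\in\mathcal M(\omega)$. The score difference is $-2\int_y^1(G-F)$ plus a constant. Hence $D$ and $V$ are of order $\varepsilon^2/N^2$, while $d_w$ is of order $\varepsilon^2$. The rule is neither $w$-sensitive nor $w$-efficient, for any $\omega$ and $w$. The tail score of FLWW has the same orders on these pairs.

**Theorem 3.4.** *For every modulus $\omega$ and weight $w$, the following are equivalent.*

1. *Condition (1.1) holds.*
2. *Some rule is $\mathcal M(\omega)$-proper for the $p$-tail and $w$-sensitive on $\mathcal M(\omega)$.*
3. *Some rule is strictly $\mathcal M(\omega)$-proper for the $p$-tail and $w$-efficient on $\mathcal M(\omega)$.*

*If they hold, one bounded rule satisfies both 2 and 3.*

**Corollary 3.5.** *On $\mathcal H^\alpha$, with $w(u)=u^\gamma$ on $(0,1]$ and $\gamma\ge0$, such rules exist if and only if $2\alpha+\gamma>1$.*

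## 4 Existence results

### 4.1 Construction of the score

Assume (1.1) and let $\mathcal M\subseteq\mathcal M(\omega)$. Every $F\in\mathcal M$ has $v_F\le\bar v:=1-(1-p)/K$. Put $W(t)=w(4Kt)$ and $\Lambda=1024$. Throughout, $u$ runs over $\{1,\frac12,\frac14,\dots\}$. Integrating the integrand of (1.1) over $[4Kt,8Kt]$ shows that

$$\sum_u\frac{W(u)\omega(u)^2}{u}<\infty\qquad\text{and}\qquad W(t)\omega(t)^2\le Ct\quad\text{for }t\in(0,1]. \tag{4.1}$$

For $x\in X_u:=(0,\min(1,\bar v+3u))$, define two local averages, both linear in $F$:

$$m_u(F,x)=\frac{F(x+\Lambda u)-F(x)}{\Lambda u},\qquad P_u(F,x)=\frac1{\Lambda u}\int_{(x,x+\Lambda u]}\Big(4-6\,\frac{y-x}{\Lambda u}\Big)\mathrm dF(y).$$

The kernel $4-6t$ is bounded by $4$ on $[0,1]$, has integral $1$ and has first moment $0$. Choose numbers $b_u>0$ with

$$|P_u(F,x)-f(x)|\le b_u\qquad\text{for }F\in\mathcal M,\ x\in X_u. \tag{4.2}$$

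Put $\rho_u=W(u)b_u^2$, and suppose that numbers $A_u$ satisfy

$$A_u\ge128K^2\rho_u,\qquad\sum_u\big(A_u/u+\rho_u/b_u\big)<\infty. \tag{4.3}$$

For $\mathcal M=\mathcal M(\omega)$ we may take $b_u=C\omega(u)$ and $A_u=128K^2\rho_u$. Indeed, the left side of (4.2) is at most $4\Lambda\omega(u)$ if $x+\Lambda u<1$. Otherwise $u\ge(1-\bar v)/(\Lambda+3)$ and the left side is at most $5K$. Condition (4.3) follows from (4.1) and $\omega(u)\ge u\,\omega(1)$.

Next define

$$a_u(F,x)=\frac{F(x)-p}u-\frac{m_u(F,x)}{2K^2},\qquad z_u(F,x)=1+\frac{P_u(F,x)-f(x)}{b_u}.$$

The first quantity measures the distance from the threshold in units of $u$. The second records the local shape of $f$ and lies in $[0,2]$. With $a_-=1/(4K)$ and $a_+=4K$, let

$$T=\big\{(\xi,\eta):0\le\eta\le8K\min(\xi-a_-,\,a_+-\xi)\big\}.$$

Let $(\xi_u^F(x),\eta_u^F(x))$ be the point of this triangle that minimizes

$$A_u\big(\xi-a_u(F,x)\big)^2+\rho_u\big(\eta-z_u(F,x)\big)^2,$$

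and set both functions to zero outside $X_u$. Writing $\xi=\xi_u^G(x)$ and $\eta=\eta_u^G(x)$ in the integral, put

$$S_u(G,y)=\int_{X_u}\Big[A_u\big(\xi^2-2\xi a_u(\delta_y,x)\big)+\rho_u\Big(\eta^2-2\eta-\frac{2\eta P_u(\delta_y,x)}{b_u}\Big)\Big]\mathrm dx+\frac{2\rho_u}{b_u}\eta_u^G(y).$$

Our score is

$$S(G,y)=\big(\mathbb 1_{\{y\le v_G\}}-p\big)(v_G-y)+S^{\rm C}(G,y)+\sum_uS_u(G,y). \tag{4.4}$$

The next lemma shows that $S_u$ examines the shape of the density only at distances of order $u$ from the threshold.

**Lemma 4.1.** *For $F\in\mathcal M$ and $x\in X_u$,*

$$\big(\xi_u^F(x),\eta_u^F(x)\big)=\begin{cases}(a_-,0)&\text{if }x-v_F\le u/(8K^2),\\ \big(a_u(F,x),z_u(F,x)\big)&\text{if }u\le x-v_F\le3u,\\ (a_+,0)&\text{if }x-v_F\ge6K^2u.\end{cases}$$

*Proof.* Write $a=a_u(F,x)$, $z=z_u(F,x)$ and $d=x-v_F$. The feasible directions at $(a_-,0)$ are $(1,\theta)$ with $0\le\theta\le8K$. This vertex is therefore optimal if

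$$A_u(a_--a)\ge8K\rho_uz_+. \tag{4.5}$$

Since $z\le2$, condition (4.3) gives (4.5) when $a\le1/(8K)$. In the same way, $(a_+,0)$ is optimal when $a\ge5K$. If $1/(2K)\le a\le3K$, then $(a,z)$ itself lies in $T$.

Now $a\le0$ for $d\le0$, and $d/(Ku)-1/(2K)\le a\le Kd/u$ for $d>0$. The three cases follow. ∎

### 4.2 Propriety and power

**Proposition 4.2.** *The rule (4.4) is bounded and strictly $\mathcal M$-proper for the $p$-tail. Moreover, $d_w\le CD$ and $V\le CD$ on $\mathcal M\times\mathcal M$.*

Multiplying the two bounds gives efficiency. Hence statement 1 of Theorem 3.4 implies statements 2 and 3.

*Proof.* We have $|a_u(\delta_y,x)|\le2/u$ and $\int|P_u(\delta_y,x)|\,\mathrm dx\le4$. Thus $|S_u|\le C(A_u/u+\rho_u/b_u)$, and $S$ is bounded by (4.3).

*Step 1: propriety.* By Fubini's theorem, with $\xi=\xi_u^G(x)$ and $\eta=\eta_u^G(x)$,

$$\mathbb E_FS_u(G,Y)=\int_{X_u}\big[A_u\big(\xi^2-2\xi a_u(F,x)\big)+\rho_u\big(\eta^2-2\eta z_u(F,x)\big)\big]\mathrm dx. \tag{4.6}$$

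The integrand is minimized over $T$ at $(\xi_u^F(x),\eta_u^F(x))$. By the projection inequality, its excess over the minimum is at least $A_u(\Delta\xi_u)^2+\rho_u(\Delta\eta_u)^2$, where $\Delta\xi_u=\xi_u^G-\xi_u^F$ and $\Delta\eta_u=\eta_u^G-\eta_u^F$.

Where $G(x)\le p$, the pair $(\xi_u^G,\eta_u^G)$ equals $(a_-,0)$ by Lemma 4.1. Where $G(x)>p$, it is determined almost everywhere by $G_p$. So $F_p=G_p$ implies $S(F,\cdot)=S(G,\cdot)$ almost everywhere. Strictness comes from $S^{\rm C}$.

Put $e=|v_F-v_G|$ and $v=\max(v_F,v_G)$. The first term of (4.4) has divergence $\int_{v_F}^{v_G}(F-p)\ge e^2/(2K)$. Therefore $D=D(F,G)$ satisfies

$$D\ge\frac{e^2}{2K}+\|\max(G,p)-\max(F,p)\|_2^2+\sum_u\big(A_u\|\Delta\xi_u\|_2^2+\rho_u\|\Delta\eta_u\|_2^2\big). \tag{4.7}$$

*Step 2: sensitivity away from the thresholds.* Let $k(t)=(f-g)(v+t)$, and for a function $j$ let

$$N(j)^2=\int_{2e}^\infty w(2Kt)\,j(t)^2\,\mathrm dt.$$

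For $2e<t<1-v$, take the scale $u$ with $u<t\le2u$, and put $\bar k(t)=P_u(F,v+t)-P_u(G,v+t)$. Put $\bar k(t)=0$ for $t\ge1-v$.

Since $e<u$, the point $v+t$ lies at distance between $u$ and $3u$ from both thresholds. Lemma 4.1 gives $\rho_u\Delta\eta_u(v+t)^2=W(u)(k(t)-\bar k(t))^2$. As $W(u)\ge w(2Kt)$, (4.7) yields $N(k-\bar k)^2\le D$.

Furthermore,

$$|\bar k(t)|\le\frac8\Lambda\int_1^{1+\Lambda}|k(\theta t)|\,\mathrm d\theta.$$

Because $w$ is increasing, $N(k(\theta\,\cdot))\le\theta^{-1/2}N(k)$ for $\theta\ge1$. Minkowski's inequality gives $N(\bar k)\le16\Lambda^{-1/2}N(k)=N(k)/2$. Hence $N(k)^2\le4D$.

For $t>2e$ we have $G(v+t)-p\le2Kt$. So the part of $d_w$ over $x>v+2e$ is at most $4D$.

*Step 3: sensitivity near the thresholds.* The remaining part of $d_w$ is at most $W(e)\int_{-e}^{2e}k^2$, and we may assume $e>0$. If $v+5e>1$, then $e>(1-\bar v)/5$, so $D\ge c$ and there is nothing to prove.

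Otherwise $k(t)^2\le2k(t+3e)^2+8\omega(3e)^2$ on $(-e,2e)$. By (4.1) and (4.7),

$$W(e)\int_{-e}^{2e}k^2\le2N(k)^2+24\,e\,W(e)\,\omega(3e)^2\le8D+Ce^2\le CD.$$

*Step 4: variance.* The score differences of the first two terms of (4.4) are bounded by $e$ and $2\|\max(G,p)-\max(F,p)\|_2$, and hence by $C\sqrt D$. Up to a constant in $y$, the difference $S_u(G,y)-S_u(F,y)$ equals $2\Gamma_u(y)+2\Gamma_u'(y)$, where

$$\Gamma_u(y)=-A_u\int\Delta\xi_u(x)\,a_u(\delta_y,x)\,\mathrm dx,\qquad \Gamma_u'(y)=\frac{\rho_u}{b_u}\Big(\Delta\eta_u(y)-\int\Delta\eta_u(x)P_u(\delta_y,x)\,\mathrm dx\Big).$$

By Lemma 4.1, the bounded function $\Delta\xi_u$ vanishes outside $(v-e,v+6K^2u)$. The Cauchy–Schwarz inequality, (4.3) and (4.7) give

$$\sum_u|\Gamma_u|\le C\sum_u\frac{A_u}u\big(e+\sqrt u\,\|\Delta\xi_u\|_2\big)\le C\sqrt D.$$

Young's inequality and $(\rho_u/b_u)^2\le\rho_u$ give $\|\Gamma'_u\|_2^2\le25\rho_u\|\Delta\eta_u\|_2^2$. By Lemma 4.1, $\Gamma'_u(y)\ne0$ requires $y-v_F$ or $y-v_G$ to lie in $[u/(8K^2),(6K^2+\Lambda)u]$. For each $y$ this holds for at most $C$ scales. Hence

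$$\Big\|\sum_u\Gamma'_u\Big\|_2^2\le C\sum_u\|\Gamma'_u\|_2^2\le CD.$$

Since $f\le K$, we conclude that $V\le CD$. ∎

The score also selects among tail models at the rate familiar from maximum likelihood.

**Corollary 4.3.** *Let $Y_1,\dots,Y_n$ be independent with law $F\in\mathcal M$. Suppose one of $G_1,\dots,G_M\in\mathcal M$ has $p$-tail $F_p$. If $\hat G$ minimizes the average of the score (4.4) among these candidates, then $d_w(F,\hat G)\le C\log(M/\varepsilon)/n$ with probability at least $1-\varepsilon$.*

*Proof.* The correct candidate has the same score as $F$ almost everywhere. Since $S$ is bounded and $V\le CD$, Bernstein's inequality shows that $G_i$ scores at least as well with probability at most $\exp(-cnD(F,G_i))$. A union bound and $d_w\le CD$ finish the proof. ∎

## 5 Impossibility results

In this section $S$ satisfies statement 2 or 3 of Theorem 3.4. We derive (1.1).

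### 5.1 Local properties of the entropy

Let $E$ be the Banach space of Borel functions $k$ on $(0,1)$ with $\int k=0$ and

$$\|k\|=\sup|k|+\sup_{x\ne y}\frac{|k(x)-k(y)|}{\omega(|x-y|)}<\infty.$$

It contains every Lipschitz function with integral zero. For $\tau\le1-1/K$, the ball $B_\tau=\{1+k:\|k\|\le\tau\}$ lies in $\mathcal M(\omega)$, and its members are bounded by $2$.

Each $S(G,\cdot)$ is Lebesgue integrable, so $k\mapsto\Psi(1+k)$ is a supremum of continuous affine functions on $E$. A lower semicontinuous convex function on a Banach space is continuous on the interior of its domain (Phelps, 1993, Proposition 3.3). We may therefore fix $\tau\in(0,1-1/K)$ such that $\Psi$ is bounded and continuous on $B_\tau$.

For $I=(x-h,x]$, put $\sigma_I(y)=\sin(2\pi(y-x)/h)\mathbb 1_I(y)$. Let $\phi_*$ be a nonzero multiple of $\sigma_{(p,1]}$ with $\|\phi_*\|\le\tau/4$. Under statement 3, strict propriety, (2.1) and continuity provide $\tau'\in(0,\tau/2]$ and $c_0>0$ with

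$$\Psi(f+\phi_*)+\Psi(f-\phi_*)-2\Psi(f)\ge c_0\qquad\text{for }f\in B_{\tau'}. \tag{5.1}$$

Under statement 2, take $\tau'=\tau/2$. In both cases write $B=B_{\tau'}$ and define the bounded convex function

$$\Phi(f)=\int_{-1}^1(1-|z|)\,\Psi(f+z\phi_*)\,\mathrm dz,\qquad f\in B.$$

A perturbation of the body changes $\Phi$ by an amount that does not depend on the underlying density.

**Lemma 5.1.** *Let $\phi$ be a multiple of $\sigma_I$, where $I=(x-h,x]\subseteq(0,p]$. Suppose that $f_i\pm\phi$ and $f_i+t\phi$ lie in $B$ and that $F_i(x)\le p$, for $i=0,1$. Then*

$$\Phi(f_0+t\phi)-\Phi(f_0)=\Phi(f_1+t\phi)-\Phi(f_1).$$

*Proof.* Adding $z\phi_*$ does not change $F_i(x)$, so it suffices to prove the identity for $\Psi$ on $B_\tau$. Put $f_\theta=(1-\theta)f_0+\theta f_1$ and $S_\theta=S(f_\theta,\cdot)$. Adding $\pm\phi$ or $t\phi$ to $f_\theta$ leaves its $p$-tail unchanged. Hence

$$\Psi(f_\theta+t\phi)-\Psi(f_\theta)=-t\int S_\theta\phi,$$

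and for $\theta<\theta'$,

$$0\le D(f_{\theta'}\pm\phi,f_\theta)=D(f_{\theta'},f_\theta)\pm\int(S_\theta-S_{\theta'})\phi.$$

It follows that

$$\Big|\int(S_\theta-S_{\theta'})\phi\Big|\le D(f_{\theta'},f_\theta)+D(f_\theta,f_{\theta'})=(\theta'-\theta)\int(S_\theta-S_{\theta'})(f_1-f_0).$$

Summing over $N$ equal steps gives $|\int(S_0-S_1)\phi|\le N^{-1}\int(S_0-S_1)(f_1-f_0)$. Now let $N\to\infty$. ∎

A perturbation of the tail, in contrast, meets a definite amount of curvature.

**Lemma 5.2.** *There is $c>0$ with the following property. Let $\phi$ be a multiple of $\sigma_I$, where $I=(x-h,x]\subseteq(0,p]$. If $f\pm2\phi\in B$ and $F(x-h)\ge p+q$ with $q>0$, then*

$$\Phi(f+\phi)+\Phi(f-\phi)-2\Phi(f)\ge c\,w(q)\|\phi\|_2^2.$$

The last lemma selects scales at which oscillations can be superimposed within $\mathcal M(\omega)$. For $r\in(0,1)$, write $h_k=2^{-k}r$, $\omega_k=\omega(h_k)$ and $\gamma_k=w(h_k)/h_k$.

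**Lemma 5.3.** *For each $n\ge3$ there are integers $2=l_0<l_1<\dots<l_J=n$ such that*

$$\sum_{i=1}^J\omega_{l_i}\min(1,t/h_{l_i})\le6\,\omega(t)\qquad\text{for all }t>0, \tag{5.2}$$

*and*

$$\sum_{k=3}^n\omega_k^2\gamma_k\le16\,\omega_2^2\gamma_2+32\,\Sigma_n,\qquad\text{where }\Sigma_n=\sum_{i=1}^J\omega_{l_i}^2\sum_{l_{i-1}<k\le l_i}\gamma_k. \tag{5.3}$$

Lemmas 5.2 and 5.3 are proved in the appendix.

### 5.2 Necessity of the integral test

The integral in (1.1), restricted to $(h_{k+1},h_k]$, is at most $\omega_k^2\gamma_k$. By (5.3), it suffices to bound $\Sigma_n$ uniformly in $n$.

*Step 1: a family of densities.* Fix a Lipschitz function $\psi$ with $\int_0^1\psi=0$ and $\int_0^x\psi=-1$ for all $x\in[p/2,p]$. Let $0<r\le p/2$ and $\kappa>0$.

For $i=1,\dots,J$, divide $(p-r,p]$ into intervals of length $h_{l_i}$, called the *cells of generation $i$*. For a cell $I_j$ with right endpoint $x_j$, put $\phi_j=\kappa\,\omega(|I_j|)\,\sigma_{I_j}$. Summing over all cells of all generations, define

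$$f_{s,t}=1+s\psi+\sum_jt_j\phi_j,\qquad|s|\le3r,\quad|t_j|\le8.$$

Generation $i$ contributes a function bounded by $8\kappa\omega_{l_i}$, with Lipschitz constant at most $16\pi\kappa\omega_{l_i}/h_{l_i}$. By (5.2), we can fix $r$ and $\kappa$, independently of $n$, so that every $f_{s,t}$ lies in $B$.

The *height* of cell $j$ is $U_j=F_{s,t}(x_j)-p$. It is an affine function of $s$ and of the coefficients of the cells that strictly contain $I_j$. It depends on no other coefficient. All heights are at most $0$ when $s=0$, and at least $2r$ when $s=-3r$.

For fixed $z$, the densities $f_{0,t}+z\phi_*$ share one $p$-tail, so $t\mapsto\Phi(f_{0,t})$ is affine. Therefore

$$H(s,t)=\Phi(f_{s,t})-\Phi(f_{0,t})$$

is convex, and it is bounded uniformly in $n$. By Lemma 5.1, changing $t_j$ within $[-7,7]$ does not change $H$ when $U_j\le0$.

*Step 2: a random process.* Give each cell of generation $i$ the *levels* $8h_k$ for $l_{i-1}<k\le l_i$. Consecutive levels differ by a factor of $2$. The lowest is $8|I_j|$, and the top level is $4h_{l_{i-1}}\le r$.

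At any time a cell is either *idle*, with $t_j=0$, or on one of its levels. The next level of an idle cell is its lowest. Start from $s=0$ with all cells idle. Repeat the following round until $|s|=3r$, where $\varepsilon>0$ is small and $3r/\varepsilon$ is an integer.

- **Move.** Change $s$ by $\pm\varepsilon$ with a fair sign. Cells that are idle or on their top level keep their coefficients. A cell on any other level $q$ maintains the relation $t_j=\theta_j(2q-U_j)$. This determines the new coefficients one generation after another.
- **Erase.** Make every cell with $U_j\le0$ idle, setting $t_j=0$.
- **Split.** Take in turn the cells whose height has reached their next level $q$. Put each on level $q$ and add an independent fair sign $\pm1$ to $t_j$. Then define $\theta_j$ by $t_j=\theta_j(2q-U_j)$.

We check by induction that the process is well defined, that $|\theta_j|\le3/q$ for a cell on level $q$, and that $|t_j|\le7$.

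Given the bound on $\theta_j$, a move changes each height by at most $C_n\varepsilon$, for a constant $C_n$ not depending on $\varepsilon$. Choose $\varepsilon$ so that this is at most $h_n$, which is at most one eighth of any level.

Erasing a cell affects only the heights of cells inside it, and these are nonpositive both before and after. Splitting a cell of length $h$ likewise affects only cells strictly inside it. Since densities are at most $2$, their heights are at least $8h-2h=6h$ before and after the split. Their top levels are at most $4h$, so they were already on their top levels before the current round. Thus erasing and splitting preserve the relations used in a move.

It follows that a cell enters level $q$ with $q\le U_j\le9q/8$. At the end of each round, a cell not on its top level has height below its next level.

Suppose $|t_j|\le2$ just after cell $j$ enters level $q$, as is the case when it was idle. Then $|\theta_j|\le3/q$. If $q$ is not the top level, the height stays in $[-q/8,17q/8]$ up to and including the move that ends this stay, so $|t_j|\le7$. If the height reaches $2q$, then $|t_j|\le3/8$, and the next split again gives $|t_j|\le2$. This completes the induction.

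*Step 3: the growth of $H$.* A move changes $(s,t)$ by a fair sign times a vector determined by the past. By convexity, it does not decrease the expectation of $H$. Erasing leaves $H$ unchanged.

When cell $j$ is split at level $q$, the value of $F_{s,t}-p$ at its left endpoint is at least $q-2|I_j|\ge q/2$. By Lemma 5.2, the conditional expectation of $H$ rises by at least $c\,w(q/2)\|\phi_j\|_2^2$. Let $N_{j,q}$ be the number of such splits. Since $H$ is bounded,

$$\sum_j\sum_qw(q/2)\,\|\phi_j\|_2^2\;\mathbb EN_{j,q}\le C, \tag{5.4}$$

with $C$ independent of $n$.

*Step 4: the number of splits.* Fix a cell $j$ and one of its levels $q$. A *spell* begins when the cell enters level $q$ and ends when its height next becomes nonpositive. Let $Z$ be the sum of the increments of $U_j$ over all spells.

During a spell, $U_j$ changes only through moves and splits. Its increments are therefore bounded and conditionally centred. The expected number of rounds is finite, so $\mathbb EZ=0$.

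Every spell starts at height at most $9q/8$, and a completed spell ends at height at least $-q/8$. An unfinished spell ends at positive height. With probability $1/2$ the walk stops at $s=-3r$. In that case $U_j\ge2r>q$, so the last spell is unfinished. Hence

$$Z\ge-\tfrac54\,q\,N_{j,q}+2r\,\mathbb 1_{\{\text{the walk stops at }-3r\}},$$

which gives $\mathbb EN_{j,q}\ge r/(2q)$.

*Step 5: conclusion.* Generation $i$ has $r/h_{l_i}$ cells, each with $\|\phi_j\|_2^2=\kappa^2\omega_{l_i}^2h_{l_i}/2$. For $q=8h_k$ we have $w(q/2)/q\ge\gamma_k/8$. Substituting into (5.4) gives $\kappa^2r^2\,\Sigma_n\le32C$. This proves (1.1) and completes the proof of Theorem 3.4. ∎

## 6 Results for arbitrary distributions

One may want a score that ignores the body of every distribution, while asking for likelihood power only on a smooth class. This is a stronger requirement.

For $\alpha\in(1,2]$, let $\mathcal H^\alpha$ consist of the differentiable densities in $\mathcal H^1$ with $|f'(x)-f'(y)|\le K|x-y|^{\alpha-1}$.

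**Theorem 6.1.** *Let $\alpha\in[0,2]$.*

1. *If $\int_0^1u^{\alpha-2}w(u)\,\mathrm du<\infty$, then some bounded rule is strictly $\mathcal M^0$-proper for the $p$-tail and both $w$-sensitive and $w$-efficient on $\mathcal H^\alpha$.*
2. *If $\alpha\le1$ and some rule is $\mathcal M^0$-proper for the $p$-tail and $w$-sensitive on $\mathcal H^\alpha$, then $w(u)=O(u^{1-\alpha})$ as $u\downarrow0$.*

In the unweighted case, such a sensitive rule thus exists for $\alpha>1$ and does not exist for $\alpha<1$. For $\alpha=0$, the condition in part 1 is (1.1), so it is also necessary.

*Proof.* For part 1, condition (1.1) holds with $\omega(u)=Ku^{\min(\alpha,1)}$. The kernel of $P_u$ reproduces affine functions, so (4.2) holds on $\mathcal H^\alpha$ with $b_u=Cu^\alpha$. Take

$$A_u=128K^3\rho_u(1+1/b_u).$$

The hypothesis gives (4.3), so Proposition 4.2 applies on $\mathcal H^\alpha$.

For arbitrary $G\in\mathcal M^0$, use the same formulas with $g$ a density of the absolutely continuous part. Then reset $\eta_u^G$ to zero on a Lebesgue null set carrying the singular part. The rule remains bounded.

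If $G(x)\le p$ and $m=m_u(G,x)$, then $a_u\le-m/(2K^2)$ and $z_u\le1+4m/b_u$. Our choice of $A_u$ gives (4.5), so $(\xi_u^G(x),\eta_u^G(x))=(a_-,0)$. The right side of (4.6) therefore still depends on $G$ only through $G_p$, and is minimized at $G=F$.

The expected score has the additional term $2\rho_ub_u^{-1}\int\eta_u^G\,\mathrm dF^{\rm s}\ge0$, where $F^{\rm s}$ is the singular part of $F$. This term vanishes when $G_p=F_p$, because $F^{\rm s}$ and $G^{\rm s}$ are then equivalent on $\{G>p\}$. Propriety follows, and $S^{\rm C}$ makes it strict.

For part 2, take $\psi$ as in Section 5.2 and $r$ small. The convex function $\chi(s)=\Psi(1+s\psi)$ is Lipschitz on $[-r,0]$. For each small $u>0$ there is therefore an interval $[s_0-6u,s_0]\subseteq[-r,0]$ in whose interior the slope of $\chi$ varies by at most $Cu$. Put $\phi=\frac12\sigma_{(p+s_0-u,\,p+s_0]}$ and

$$\chi(s,t)=\tfrac12\big(\Psi(1+s\psi+t\phi)+\Psi(1+s\psi-t\phi)\big).$$

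At $s=s_0$ the perturbation lies in the body, so $\chi(s_0,1)=\chi(s_0)$.

Let $\theta=c\,u^\alpha\le1/2$, with $c$ so small that $1+s\psi\pm\theta\phi\in\mathcal H^\alpha$ for $s\in[-r,0]$. Put $s_1=s_0-3u$ and $s_2=s_0-3u/(1-\theta)$. Then $(s_1,\theta)=\theta(s_0,1)+(1-\theta)(s_2,0)$. Sensitivity, (2.1) and convexity give

$$c\,w(u)\theta^2u\le\chi(s_1,\theta)-\chi(s_1)\le\theta\chi(s_0)+(1-\theta)\chi(s_2)-\chi(s_1)\le3u\theta\cdot Cu.$$

Hence $w(u)u^\alpha\le Cu$. ∎

**Remark 6.2.** Some uniform restriction on the densities is unavoidable. No rule that is $\mathcal M^0$-proper for the $p$-tail satisfies $D(F,G)\ge c\int w(G-p)(\sqrt f-\sqrt g)^2$ for all densities, whatever the weight.

To see this, fix $p<a<b<1$ and $\varepsilon>0$ with $(1-\varepsilon)a>p$. Halve $(a,b)$ repeatedly, keeping a random half each time. Let $k_n$ put mass $p$ uniformly on the $n$th interval and mass $1-p$ uniformly on $(b,1)$. The $k_n$ form a martingale with a common $p$-tail. For $f_n=1-\varepsilon+\varepsilon k_n$, convexity therefore gives

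$$\mathbb E\Psi(f_n)\le(1-\varepsilon)\Psi(1)+\varepsilon\Psi(k_0).$$

But the assumed inequality would keep $\mathbb E\Psi(f_{n+1})-\mathbb E\Psi(f_n)=\mathbb ED(f_{n+1},f_n)$ bounded away from zero, a contradiction.

## 7 Concluding remarks

A fixed threshold allows likelihood-based comparisons for densities of any smoothness. A threshold chosen by the forecast does not, and (1.1) is the exact condition under which the power of the likelihood can be retained up to a constant. By reflection, all results hold for the left tail as well.

Three questions are not settled here. We have not optimized the constants, so the best attainable efficiency when (1.1) holds is unknown. For power weights, Theorem 6.1 leaves open the borderline $\alpha+\gamma=1$ with $\alpha>0$. Finally, it would be useful to have the corresponding test for multivariate stress regions, such as those defining systemic risk measures.

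## Appendix: Proofs in Section 5

*Proof of Lemma 5.2.* Consider the densities $f+t\phi+z\phi_*$ with $|t|,|z|<2$. They lie in $B_\tau$, and their distribution functions are at least $p+q$ on the supports of $\phi$ and $\phi_*$. Any two of them, $g$ and $g'$, therefore satisfy $d_w(g,g')\ge w(q)\|g-g'\|_2^2$. Under statement 2 of Theorem 3.4, the claim now follows from (2.1).

Assume statement 3, and $\phi\ne0$. The functions $e_1=\phi/\|\phi\|_2$ and $e_2=\phi_*/\|\phi_*\|_2$ are orthonormal and have integral zero. Write the densities above as $f_\lambda=f+\lambda_1e_1+\lambda_2e_2$. The convex function $\lambda\mapsto\Psi(f_\lambda)$ has the subgradient

$$\zeta(\lambda)=-\Big(\int S(f_\lambda,y)\,e_i(y)\,\mathrm dy\Big)_{i=1,2}.$$

Bessel's inequality gives $V(f_\lambda,f_{\lambda'})\ge|\zeta(\lambda)-\zeta(\lambda')|^2/K$. Efficiency then yields, with $\delta^2=c\,w(q)/K$,

$$\langle\zeta(\lambda)-\zeta(\lambda'),\lambda-\lambda'\rangle=D(f_\lambda,f_{\lambda'})+D(f_{\lambda'},f_\lambda)\ge\delta\,|\zeta(\lambda)-\zeta(\lambda')|\,|\lambda-\lambda'|.$$

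By the triangle inequality, this bound survives mollification. The Hessian $M$ of a mollification of $\Psi(f_\lambda)$ thus satisfies $\langle Me,e\rangle\ge\delta|Me||e|$ for all $e\in\mathbb R^2$.

Let $\mu_1\ge\mu_2\ge0$ be its eigenvalues, with orthonormal eigenvectors $\nu_1,\nu_2$. The choice $e=\frac\delta2\nu_1+\nu_2$ gives $\delta^2\mu_1/4+\mu_2\ge\delta^2\mu_1/2$. Hence

$$M_{11}\ge\mu_2\ge\delta^2\mu_1/4\ge\delta^2M_{22}/4.$$

In the coordinates $(t,z)$, the second derivative in $t$ is therefore at least $\delta^2\|\phi\|_2^2/(4\|\phi_*\|_2^2)$ times the second derivative in $z$. Integrate this against $(1-|t|)_+(1-|z|)_+$, which turns second derivatives into second differences, and remove the mollification. By (5.1),

$$\Phi(f+\phi)+\Phi(f-\phi)-2\Phi(f)\ge\frac{\delta^2\|\phi\|_2^2}{4\|\phi_*\|_2^2}\,c_0.\qquad∎$$

*Proof of Lemma 5.3.* Given $l=l_{i-1}<n$, let $l_i$ be the smallest $k\in(l,n]$ with

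$$\omega_k\le\omega_l/2\qquad\text{and}\qquad\omega_k/h_k\ge2\omega_l/h_l,$$

or $l_i=n$ if there is none.

Each term of (5.2) is at most $\omega(t)$. Apart from the last index, the terms with $h_{l_i}\le t$ at least halve at each step, and those with $h_{l_i}>t$ at least double. Each group thus contributes at most $3\omega(t)$, which proves (5.2).

For (5.3), the index $l_i-1$ violates one of the two conditions. If it violates the first, then $\omega_k\le4\omega_{l_i}$ for $l<k\le l_i$. The sum over this block is then at most $16$ times the corresponding part of $\Sigma_n$.

If it violates the second, then $\omega_k/h_k\le4\omega_l/h_l$ for these $k$. Hence $\omega_k^2\gamma_k\le16\cdot2^{l-k}\omega_l^2\gamma_l$, and the block sums to at most $16\,\omega_l^2\gamma_l$. The quantity $\omega_l^2\gamma_l$ is a term of $\Sigma_n$ unless $l=2$. Adding over the blocks gives (5.3). ∎
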